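\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\No}{\mathbb{N}_0}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}

\title{Weak Consistency of P-time Event Graphs via Test Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A P-time event graph (P-TEG) is weakly consistent if its time windows can be
respected for any prescribed finite number of firings. Zorzenon, Balun and
Raisch showed that, for P-TEGs with $n$ transitions and at most one initial
token per place, this property can be decided in strongly polynomial time
$O(n^9)$. Their proof rests on a theorem about optimal paths in infinite
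periodic graphs. Under the same assumption, we give a short proof that starts
from the definitions, uses no outside result, and lowers the bound to $O(n^4)$.
One dynamic program selects $O(n^2)$ circuits of a finite graph, and it remains
only to solve, for each strongly connected component, a system of linear
inequalities in one unknown. If the finite time bounds are integers and weak
consistency fails, we also obtain the maximum number of firings in polynomial
time.
\end{abstract}

\section{Introduction}

P-time event graphs (P-TEGs) describe repetitive processes in which the time
between certain events must lie in a given window. An example is an
electroplating line, where a part is spoiled if it leaves a tank too early or
too late. A P-TEG is \emph{consistent} if it can run forever without violating
a window. Zorzenon, Balun and Raisch~\cite{ZBR} introduced the less demanding
property of \emph{weak consistency} (WC), which asks only for valid runs of
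every finite length. (For difference constraints in program analysis, the same
notion is called $*$-consistency~\cite{BIK}.)

The main theorem of~\cite{ZBR} says that WC can be decided in strongly
polynomial time for P-TEGs with at most one initial token per place. The proof
turns WC into the absence of positive circuits in an infinite periodic graph,
and leaves the detection of such circuits to a theorem of H\"ofting and
Wanke~\cite[Theorem~4.8]{HW}. For $n$ transitions, the resulting algorithm
examines circuits with up to $n^2$ arcs, solves Diophantine systems, and takes
time $O(n^9)$. In~\cite[footnote~3]{ZR}, Zorzenon and Raisch report that this
can be improved to $O(n^7)$, and that they know of nothing faster.

A related line of work concerns infinite runs. Lee and Park~\cite{LP}
characterized consistency in the strongly connected case by comparing circuit
ratios, and Munier Kordon~\cite{MK} treated general graphs. The admissible
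periods of a periodic run can be found by the parametric algorithm of Levner
and Kats~\cite{LK}, or by the $O(n^4)$ algorithm of Zorzenon, Komenda and
Raisch~\cite{ZKR}, whose analysis uses dioids of formal languages. Applying
these results to each strongly connected component would give another route to
WC, also in time $O(n^4)$. That route needs a condition on all circuits, a
theorem that turns the condition into firing times, and a separate correctness
proof for the algorithm that checks it.

In this paper, one exchange argument does all three jobs. We pick one circuit
from each of $O(n^2)$ heaviest paths, and show that a period that suits these
\emph{test circuits} directly yields valid firing times. The whole proof
consists of Lemmas~\ref{le:nec} and~\ref{le:suf} and an operation count
(Theorem~\ref{th:main}). It needs no infinite graph, no Kleene star, no
decomposition into elementary circuits, and no solvability criterion for
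systems of difference constraints.

Several ingredients are borrowed. The conditions of Lemma~\ref{le:nec} are the
circuit conditions of~\cite{LP}, and balancing two circuits of opposite shift
is also the idea behind the algorithm of~\cite{HW,ZBR}. Cutting a circuit out
of an optimal path with exactly $n$ arcs goes back to Karp~\cite{Karp}; see
\cite{CM} for reading optimal circuits off such paths, and~\cite{HO} for an
extension to non-negative transit times. Our contribution is to use this device
with shifts of both signs, in such a way that it proves the criterion and the
algorithm together.

\subsection*{Notation}

We write $\N=\{1,2,\dots\}$ and $\No=\N\cup\{0\}$. By convention,
$\max\emptyset=-\infty$ and $\min\emptyset=\infty$.

\section{P-time event graphs}

This section recalls the model of~\cite{ZBR} and records its constraints in a
finite graph.

\subsection{General description and dynamics}

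\begin{defn}[P-TEG]
A P-TEG consists of transitions $1,\dots,n$ and finitely many places. Each
place leads from one transition to one transition, holds a number of initial
tokens, and carries a window $[\tau^-,\tau^+]$ for the sojourn time of its
tokens, where $\tau^-\in[0,\infty)$ and $\tau^+\in[0,\infty]$.
\end{defn}

As in~\cite{ZBR}, every place is assumed to hold $0$ or $1$ initial tokens, and
the P-TEG is given by four $n\times n$ matrices $A^0,A^1,B^0,B^1$. The place
from $j$ to $i$ with $\mu$ tokens has window $[A^\mu_{ij},B^\mu_{ij}]$. If there
is no such place, then $A^\mu_{ij}=-\infty$ and $B^\mu_{ij}=\infty$.

Let $x_i(k)\in\R$ be the time at which transition $i$ fires for the $(k+1)$st
time. The windows and the order of the firings require, for all $i,j$ and
$\mu\in\{0,1\}$,
\begin{equation}\label{eq:dyn}
  A^\mu_{ij}\le x_i(k+\mu)-x_j(k)\le B^\mu_{ij},
  \qquad x_i(k)\le x_i(k+1).
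\end{equation}
A \emph{consistent trajectory of length $K\in\No$} is a sequence
$x(0),\dots,x(K)\in\R^n$ that satisfies every inequality in~\eqref{eq:dyn} whose
arguments lie in $\{0,\dots,K\}$.

\subsection{Dynamics on a finite graph}

\begin{defn}[Constraint graph]
The constraint graph $\G$ is a directed multigraph with nodes $1,\dots,n$. Each
arc $a$ has a label $(t_a,w_a)$, made of its \emph{shift} and its
\emph{weight}. There is
\begin{itemize}
\item an arc from $j$ to $i$ labeled $(\mu,A^\mu_{ij})$ for each finite
      $A^\mu_{ij}$;
\item an arc from $i$ to $j$ labeled $(-\mu,-B^\mu_{ij})$ for each finite
      $B^\mu_{ij}$;
\item a loop labeled $(1,0)$ at each node.
\end{itemize}
\end{defn}

The number $m$ of arcs satisfies $n\le m\le 4n^2+n$. By construction,
$x(0),\dots,x(K)$ is consistent if and only if, for every arc $a$ from $j$ to
$i$,
\begin{equation}\label{eq:arc}
  x_i(k+t_a)-x_j(k)\ge w_a
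  \qquad\text{whenever } k,\ k+t_a\in\{0,\dots,K\}.
\end{equation}

\section{Weak consistency}\label{se:wc}

\begin{defn}[Weak consistency~\cite{ZBR}]
A P-TEG is weakly consistent if it has a consistent trajectory of length $K$
for every $K\in\No$.
\end{defn}

An example from~\cite{ZBR} shows what a test for WC has to detect. Take two
transitions subject to
\[
  x_1(k+1)=x_1(k)+2,\qquad x_2(k+1)=x_2(k)+1,\qquad
  0\le x_2(k)-x_1(k)\le\gamma .
\]
The gap $x_2(k)-x_1(k)$ shrinks by one at each step. If $\gamma=\infty$, an
initial gap of $K$ gives a consistent trajectory of length $K$, so WC holds. If
$\gamma$ is finite, however large, WC fails.

In $\G$, the two cases differ by one arc from $2$ to $1$, which makes the graph
strongly connected. This suggests that the transitions of a strongly connected
component must agree on a period, whereas different components can be kept
apart by a delay. We now prove this.

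\section{Verification of weak consistency}

We first choose the circuits to be tested. We then show that the test is
necessary and sufficient, and count the operations it takes.

\subsection{Paths and test circuits}

A \emph{path} in $\G$ is a sequence of consecutive arcs. Nodes and arcs may
repeat, and there is an empty path at each node. The shift $t_\rho$ and the
weight $w_\rho$ of a path $\rho$ are the sums of those of its arcs. A
\emph{circuit} is a non-empty path that ends where it starts. By
\emph{component} we mean a strongly connected component of $\G$. An arc or a
path is \emph{internal} if all its nodes lie in one component.

\begin{defn}[Test circuits]
For each node $i$ and integer $t$, consider the internal paths that have
exactly $n$ arcs, have shift $t$, and end in $i$; the first node is arbitrary.
If there are any, choose one of maximum weight and call it $\rho(i,t)$. Having
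$n$ arcs, it visits some node twice. Choose a stretch $c(i,t)$ of $\rho(i,t)$
between two visits to the same node. The circuits $c(i,t)$ are the test
circuits.
\end{defn}

All choices are arbitrary. Since $|t|\le n$, there are at most $n(2n+1)$ test
circuits.

\subsection{The polynomial-time algorithm}

\begin{lem}\label{le:nec}
If the P-TEG is weakly consistent, then any circuits $c,c'$ in the same
component satisfy:
\begin{enumerate}
\item[(a)] if $t_c=0$, then $w_c\le0$;
\item[(b)] if $t_c>0>t_{c'}$, then $w_c/t_c\le w_{c'}/t_{c'}$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $c$ start at $i$ and have $\ell$ arcs. Take a consistent trajectory of
length $2\ell$ and add up~\eqref{eq:arc} along $c$, beginning with $k=\ell$.
Each arc changes the argument by at most one, so it stays in
$\{0,\dots,2\ell\}$. The sum reads $0=x_i(\ell)-x_i(\ell)\ge w_c$.

(b) Let $c$ start at $i$ and $c'$ at $i'$. Fix a path from $i$ to $i'$ and a
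path back, with total shift $t_0$ and total weight $w_0$. Let $\sigma$ be the
circuit that goes from $i$ to $i'$, runs $N$ times around $c'$, and returns to
$i$. For all large $N$ we have $t_\sigma<0$. Running $t_c$ times around
$\sigma$ and then $-t_\sigma$ times around $c$ gives a circuit of shift $0$. By
(a), its weight $t_cw_\sigma-t_\sigma w_c$ is at most $0$. Hence
\[
  \frac{w_c}{t_c}\le\frac{w_\sigma}{t_\sigma}
  =\frac{w_0+Nw_{c'}}{t_0+Nt_{c'}},
\]
and (b) follows as $N\to\infty$.
\end{proof}

\begin{lem}\label{le:suf}
If (a) and (b) hold for the test circuits of each component, then the P-TEG is
weakly consistent.
\end{lem}

\begin{proof}
Fix a component $S$. By (b), some $\lambda_S\in\R$ is at least $w_c/t_c$ for
each of its test circuits with $t_c>0$, and at most $w_c/t_c$ for each one with
$t_c<0$. Call $w_\rho-\lambda_St_\rho$ the \emph{value} of a path $\rho$ in
$S$. By the choice of $\lambda_S$ and by (a), every test circuit in $S$ has
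value at most $0$.

For $i\in S$, let $u_i\in\R$ be the largest value of a path in $S$ that ends in
$i$ and has fewer than $n$ arcs (the empty path is one). We claim that a path
$\rho$ in $S$ that ends in $i$ and has exactly $n$ arcs also has value at most
$u_i$. Indeed, replace $\rho$ by $\rho(i,t_\rho)$, which has the same shift and
at least the same weight, and then cut out $c(i,t_\rho)$. Neither step lowers
the value, and the remaining path ends in $i$ and has fewer than $n$ arcs.

Now let $a$ be an arc from $j$ to $i$ in $S$. Appending $a$ to a path that
attains $u_j$ gives a path with at most $n$ arcs, so
\begin{equation}\label{eq:pot}
  u_j+w_a-\lambda_St_a\le u_i .
\end{equation}

Finally, let $r_i$ be the number of nodes from which $i$ can be reached in
$\G$, counting $i$ itself. This number is constant on each component, and
strictly increases along every arc that is not internal. Given $K\in\No$, set
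\[
  x_i(k)=u_i+k\lambda_S+Lr_i
  \qquad\text{for each component $S$, } i\in S,\ 0\le k\le K.
\]
For internal arcs, \eqref{eq:arc} is exactly~\eqref{eq:pot}, whatever the value
of $L$. The other arcs contribute finitely many inequalities~\eqref{eq:arc}, in
each of which $L$ has the positive coefficient $r_i-r_j$ on the left. They all
hold once $L$ is large enough.
\end{proof}

\begin{thm}\label{th:main}
For a P-TEG with $n$ transitions and at most one initial token per place, WC
can be decided in strongly polynomial time $O(n^2m)\subseteq O(n^4)$, where $m$
is the number of arcs of the constraint graph.
\end{thm}

\begin{proof}
By Lemmas~\ref{le:nec} and~\ref{le:suf}, it suffices to find the test circuits
and check (a) and (b) on them. A graph search from each node gives the
components in time $O(nm)$.

Let $f_\ell(i,t)$ be the maximum weight of an internal path with $\ell$ arcs and
shift $t$ that ends in $i$. Then $f_0(i,0)=0$, $f_\ell(i,t)=-\infty$ for
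$|t|>\ell$, and, by considering the last arc,
\begin{equation}\label{eq:dp}
  f_\ell(i,t)=\max\{\,f_{\ell-1}(j,t-t_a)+w_a \mid
     a \text{ is an internal arc from some } j \text{ to } i\,\}.
\end{equation}
For each pair $(\ell,t)$ with $1\le\ell\le n$ and $|t|\le\ell$, every arc is
examined at most once. So the table is filled in time $O(n^2m)$. Storing a
maximizing arc with each entry, we can trace back $\rho(i,t)$ and extract
$c(i,t)$ in time $O(n)$. This takes $O(n^3)\subseteq O(n^2m)$ in total.
Conditions (a) and (b) are then checked in one pass over the test circuits,
since (b) only compares a maximum with a minimum in each component.

Apart from indices and shifts, every number computed is a sum of at most $n$
arc weights, possibly divided by a non-zero integer of absolute value at most
$n$. For rational input, all numbers therefore have polynomial encoding length.
\end{proof}

Algorithm~\ref{alg} summarizes the procedure. In the example of
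Section~\ref{se:wc}, the path $\rho(1,2)$ runs twice around the loop labeled
$(1,2)$, and $\rho(2,-2)$ runs twice around the loop labeled $(-1,-1)$. Their
test circuits have ratios $2$ and $1$. They violate (b) exactly when they lie
in the same component, that is, when $\gamma$ is finite. The size of $\gamma$
plays no role.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{Deciding WC with test circuits}\label{alg}
\KwIn{the matrices $A^0,A^1,B^0,B^1$}
\KwOut{\texttt{true} if WC holds, \texttt{false} otherwise}
Build $\G$ and find its components\;
Compute $f_0,\dots,f_n$ by~\eqref{eq:dp}\;
Extract $c(i,t)$ for every $(i,t)$ with $f_n(i,t)>-\infty$\;
\ForEach{component, with $Q$ the set of its test circuits}{
  \lIf{some $c\in Q$ has $t_c=0$ and $w_c>0$}{\Return \texttt{false}}
  \lIf{$\max\{w_c/t_c\mid c\in Q,\,t_c>0\}>\min\{w_c/t_c\mid c\in Q,\,t_c<0\}$}{\Return \texttt{false}}
}
\Return \texttt{true}\;
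\end{algorithm}

\subsection{The longest consistent trajectory}

When WC fails, the maximum number of firings is computed in~\cite{ZBR} in
pseudo-polynomial time. We recover this secondary result by making $N$ explicit
in Lemma~\ref{le:nec}. Repeated squaring of difference constraints, a known
technique in program analysis (see, e.g.,~\cite{BIK}), then makes the
computation polynomial, as the second open question of~\cite{ZBR} asks.

\begin{cor}\label{co:longest}
Consider a P-TEG with at most one initial token per place whose finite time
bounds are integers not exceeding $W\in\N$. If it is not weakly consistent,
then it has no consistent trajectory of length $\hat K=24n^4W$. The greatest
length of a consistent trajectory, or the fact that there is none, can then be
found with $O(n^3\log\hat K)$ operations on integers of polynomial encoding
length.
\end{cor}

\begin{proof}
By the proof of Lemma~\ref{le:nec}(a), the first claim follows if some circuit
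with at most $12n^4W$ arcs has shift $0$ and positive weight. By
Lemma~\ref{le:suf}, (a) or (b) fails for test circuits, and these have at most
$n$ arcs. If (a) fails, we are done.

Suppose that $c,c'$ violate (b), and put $g(\rho)=t_cw_\rho-t_\rho w_c$. The
function $g$ is additive and integer-valued, $g(c')\ge1$, and $|g(a)|\le2nW$
for every arc $a$. Build $\sigma$ as in Lemma~\ref{le:nec}(b), with $N=4n^2W$
and with fewer than $2n$ arcs in the two connecting paths together. Then
$t_\sigma<0$, $g(\sigma)>0$, and $\sigma$ has at most $6n^3W$ arcs. The circuit
of shift $0$ formed there has weight $g(\sigma)$ and at most $2n\cdot6n^3W$
arcs.

For the second claim, let $D_K$ be the set of pairs $(x(0),x(K))$ of consistent
trajectories of length $K$. The relation $D_{K+K'}$ is the composition of $D_K$
and $D_{K'}$. Both $D_0$ and $D_1$ are described by inequalities of the form
$z\ge y+b$, with variables $y,z$ and an integer $b$. This form survives the
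elimination of a variable $y$: replace the inequalities that contain $y$ by
$z\ge p+b+b'$, one for each pair $y\ge p+b$ and $z\ge y+b'$. An inequality
$y\ge y+b$ is dropped if $b\le0$, and proves emptiness otherwise. If we keep
only the strongest inequality for each ordered pair of variables, an
elimination costs $O(n^2)$. A composition or an emptiness test thus costs
$O(n^3)$.

If $D_0$ is empty, there is no consistent trajectory. Otherwise, compute
$D_1,D_2,D_4,\dots$ by squaring until the index exceeds $\hat K$. Since
$D_K=\emptyset$ implies $D_{K+1}=\emptyset$, the largest $K$ with
$D_K\neq\emptyset$ can be found one binary digit at a time, starting from the
highest. Each digit takes one composition and one emptiness test. There are
$O(n\log\hat K)$ eliminations in all, and each at most doubles the largest
absolute value of a constant. This bounds the encoding lengths.
\end{proof}

\section{Practically motivated example}

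The electroplating line of~\cite[Section~5]{ZBR} can now be analyzed by hand.
We use the transition names and the data of Figure~3 in that paper. The limit
on the input rate gives a loop at $t_{0in}$ labeled $(1,92)$. The upper bounds
on the three processing times give the circuit
\[
  t_{2out}\to t_{2in}\to t_{3out}\to t_{3in}\to t_{1out}\to t_{1in}\to t_{2out},
\]
of shift $-1$ and weight $-35+1-30+2-30+1=-91$. If the input depot has capacity
one, $\G$ is strongly connected. As $92>91$, Lemma~\ref{le:nec}(b) rules out
WC.

If the depot is unbounded, $t_{0in}$ is a component on its own, and all its
circuits have positive shift. In the other component, \eqref{eq:pot} holds with
$\lambda_S=46$ and
\[
\begin{array}{c|cccccccc}
 i & t_{0out}&t_{1in}&t_{1out}&t_{2in}&t_{2out}&t_{3in}&t_{3out}&t_4\\\hline
 u_i & 0&2&22&24&3&5&25&27
\end{array}
\]
Summing~\eqref{eq:pot} gives $w_c\le46\,t_c$ for every circuit $c$ in that
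component. So (a) and (b) hold, and the line is weakly consistent. Both
conclusions agree with the computations in~\cite{ZBR}.

\section{Final remarks}

For P-TEGs with at most one initial token per place, WC is determined by
$O(n^2)$ circuits, which one dynamic program finds in time $O(n^4)$. We have
not settled the following two questions.
\begin{enumerate}
\item Can WC of such P-TEGs be decided in time $O(n^3)$?
\item Can the dependence on $W$ be removed from the operation count in
      Corollary~\ref{co:longest}, if rounding is allowed as an operation?
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{BIK}
M.~Bozga, R.~Iosif and F.~Kone\v{c}n\'y.
Deciding conditional termination.
\emph{Logical Methods in Computer Science} 10(3), 2014. arXiv:1302.2762.

\bibitem{CM}
M.~Chaturvedi and R.~M. McConnell.
A note on finding minimum mean cycle.
\emph{Information Processing Letters} 127, 2017.

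\bibitem{HO}
M.~Hartmann and J.~B. Orlin.
Finding minimum cost to time ratio cycles with small integral transit times.
\emph{Networks} 23, 1993.

\bibitem{HW}
F.~H\"ofting and E.~Wanke.
Minimum cost paths in periodic graphs.
\emph{SIAM Journal on Computing} 24(5), 1995.

\bibitem{Karp}
R.~M. Karp.
A characterization of the minimum cycle mean in a digraph.
\emph{Discrete Mathematics} 23, 309--311, 1978.

\bibitem{LP}
T.-E. Lee and S.-H. Park.
An extended event graph with negative places and tokens for time window
constraints.
\emph{IEEE Transactions on Automation Science and Engineering} 2(4), 2005.

\bibitem{LK}
E.~Levner and V.~Kats.
A parametric critical path problem and an application for cyclic scheduling.
\emph{Discrete Applied Mathematics} 87, 1998.

\bibitem{MK}
A.~Munier Kordon.
A graph-based analysis of the cyclic scheduling problem with time constraints:
schedulability and periodicity of the earliest schedule.
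\emph{Journal of Scheduling} 14, 2011.

\bibitem{ZBR}
D.~Zorzenon, J.~Balun and J.~Raisch.
Weak consistency of P-time event graphs.
arXiv:2206.00478, 2022.

\bibitem{ZKR}
D.~Zorzenon, J.~Komenda and J.~Raisch.
The non-positive circuit weight problem in parametric graphs: a solution based
on dioid theory.
\emph{Discrete Applied Mathematics} 315, 2022. arXiv:2102.12264.

\bibitem{ZR}
D.~Zorzenon and J.~Raisch.
Infinite precedence graphs for consistency verification in P-time event graphs.
arXiv:2504.05056, 2025.

\end{thebibliography}

\end{document}
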